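# Short proofs, a counterexample, and a sharp recovery condition for semi-definite underestimation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The main theorem on Semi-Definite programming-based Underestimation (SDU) asserts that, for a class of funnel-like functions, a convex quadratic fitted below randomly sampled local minima locates the global minimum with probability tending to one. We show that the theorem is false in its printed generality. When the search region is a convex body with the global minimum in its interior, we give a short proof of it, which also shows that it holds vacuously. We then prove a non-vacuous replacement in a few lines. Given a strictly convex quadratic lying below the local minima, a moment condition is necessary and sufficient for that quadratic to be the unique fit with probability tending to one. We also give a short proof, at full strength, of the companion theorem on diagonal underestimators.**

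*Index Terms*— **Global optimization, semi-definite programming, convex envelope, one-sided approximation.**

## I. Introduction

Energy functions in protein docking have very many local minima, which tend to line a broad funnel. One can therefore sample local minima, fit a convex quadratic below them, and search near its minimizer. The Convex Global Underestimator (CGU) method of Phillips et al. [2] does this with diagonal quadratics. The SDU method of Paschalidis et al. [1] allows all convex quadratics. Related fitting methods are due to Rosen and Marcia [3] and Marcia et al. [4].

Two theorems support SDU in [1]. The main one, Theorem V.2, says that SDU finds the global minimum with probability tending to one. The other, Theorem IV.4, says that CGU can miss the minimum even of a quadratic. We know of no proofs other than those in [1].

**The main theorem cannot be proved at full strength, because it is false** (Theorem IV.3). In its place we prove two results. First, the statement holds verbatim, but vacuously, on convex regions with the global minimum in the interior (Theorem IV.2). Second, its conclusion holds under a much weaker funnel assumption once the requirement on the number of local minima is replaced by a moment condition (Theorem V.1). The theorem on CGU is correct, and we prove it without the semi-infinite duality and coefficient-by-coefficient elimination of [1] (Theorem III.1).

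The ideas we use have a history. Certifying a one-sided $L^1$ approximation by a quadrature rule on its contact set is classical; see Bojanić and DeVore [5] and Nürnberger [6]. The rule in Sec. III is the monotone coupling behind Lorentz's inequality [7], and a version of it is the dual optimum in [1]. Sec. IV combines the tangency argument used to prove differentiability of convex envelopes [8] with the paraboloid lifting of nearest-point problems [9]. The condition in Sec. V is of the type used for strong uniqueness in one-sided approximation. Exact recovery of sharp optima from finite samples is due to Shapiro and Homem-de-Mello [10]. None of these results is invoked in our proofs.

Sec. II fixes the setting. Sec. III treats CGU. Sec. IV settles the published convergence statement, and Sec. V gives its replacement. Sec. VI concludes.

**Notational Conventions:** A prime denotes transpose, $\mathbf e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A *quadratic* is a polynomial of degree at most two on $\mathbb R^n$. Quadratics form a space of dimension $M=(n+1)(n+2)/2$.

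## II. Preliminaries and Background

Let $f:\mathbb R^n\to\mathbb R$, and let $\mathscr B$ be compact with positive volume. A local solver is run from $K$ independent uniform points of $\mathscr B$. It returns independent, identically distributed local minima $\boldsymbol\phi^1,\dots,\boldsymbol\phi^K\in\mathscr B$. As in [1], the solver returns an isolated local minimum whenever it starts close enough to it. Local minima are unconstrained, and repetitions are kept, unless we say otherwise.

SDU solves

$$
\min_U\ \sum_{j=1}^K\big(f(\boldsymbol\phi^j)-U(\boldsymbol\phi^j)\big)\quad\text{s.t.}\quad U(\boldsymbol\phi^j)\le f(\boldsymbol\phi^j),\ \ j=1,\dots,K, \tag{1}
$$

over convex quadratics $U$. Its prediction $\boldsymbol\phi^P$ is a global minimizer of the solution.

Write $\mathrm{epi}(f)=\{(\mathbf x,w)\mid \mathbf x\in\mathscr B,\ w\ge f(\mathbf x)\}$. The funnel assumption of [1] is as follows.

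**Assumption A** *The function $f$ is continuously differentiable, its local minima are strict, and it has a unique minimizer $\boldsymbol\phi^*$ over $\mathscr B$. All extreme points of $\mathrm{conv}(\mathrm{epi}(f))$ lie on the graph of a quadratic $\tilde U$ whose unique global minimizer is $\boldsymbol\phi^*$.*

In particular, $\tilde U$ has a positive definite Hessian. We say that the *counting hypothesis* holds if at least $M$ distinct local minima in $\mathscr B$ give extreme points of $\mathrm{conv}(\mathrm{epi}(f))$. Then [1, Thm. V.2] is the implication

$$
\text{Assumption A and the counting hypothesis}\ \Longrightarrow\ \lim_{K\to\infty}\mathbf P[\boldsymbol\phi^P=\boldsymbol\phi^*]=1. \tag{2}
$$

Its proof rests on [1, Prop. V.1], where two steps fail. The cost of $\tilde U$ in (1) is taken to be zero, although other sampled minima may lie above $\tilde U$. Also, $M$ distinct points are taken to determine a quadratic, although they may all lie on a quadric.

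## III. The limitation of diagonal underestimators

Let $\mathscr B=I^n$ for a compact interval $I$ of positive length. With all of $\mathscr B$ as its sample, CGU leads to problem (LSIP-P) of [1]:

$$
\max\int_{\mathscr B}U\quad\text{s.t.}\quad U\le f\text{ on }\mathscr B,\qquad U(\mathbf t)=\mathbf t'\mathbf D\mathbf t+\mathbf b'\mathbf t+c,\quad \mathbf D\text{ diagonal}. \tag{3}
$$

**Theorem III.1** *Let $f(\mathbf t)=\mathbf t'\bar{\mathbf Q}\mathbf t+\bar{\mathbf b}'\mathbf t$, where $\bar{\mathbf Q}\succeq0$ has nonpositive off-diagonal entries. The unique solution of (3) is*

$$
\hat U(\mathbf t)=\mathbf t'\hat{\mathbf D}\mathbf t+\bar{\mathbf b}'\mathbf t,\qquad \hat{\mathbf D}=\mathrm{diag}(\bar{\mathbf Q}\mathbf e).
$$

*If $\bar{\mathbf Q}$ is not diagonal, then for all $\bar{\mathbf b}$ outside a proper subspace, $f$ and $\hat U$ have no common minimizer in $\mathbb R^n$.*

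*Proof:* We have

$$
f(\mathbf t)-\hat U(\mathbf t)=\sum_{i<j}|\bar Q_{i,j}|\,(t_i-t_j)^2. \tag{4}
$$

So $\hat U$ is feasible and equals $f$ on the diagonal $\{s\mathbf e\mid s\in I\}$. Each $U$ in (3) is a sum of functions of one coordinate, so its mean over the cube equals its mean over the diagonal. Hence $\hat U$ is optimal, and every optimal $U$ equals $f$ on the diagonal.

For such a $U$ and $s$ interior to $I$, both $f-U$ and $f-\hat U$ have an interior minimum at $s\mathbf e$. Subtracting their gradients gives $2s(\mathbf D-\hat{\mathbf D})\mathbf e+\mathbf b-\bar{\mathbf b}=\mathbf 0$ for all these $s$. Thus $\mathbf D=\hat{\mathbf D}$ and $\mathbf b=\bar{\mathbf b}$, and then $c=0$.

Finally, fix $i<j$ with $\bar Q_{i,j}\ne0$. A common minimizer $\mathbf t$ is a critical point of the form (4), hence a zero of it, so $t_i=t_j$. Therefore $\bar{\mathbf b}=-2\bar{\mathbf Q}\mathbf t$ lies in the linear image of a fixed hyperplane. ■

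The case of one nonzero off-diagonal pair and $I=[-2T/3,T/3]$ is [1, Thm. IV.4], including the coefficients computed there.

## IV. Convergence under the published hypotheses

### A. Connected regions

Suppose Assumption A holds. After an affine change of coordinates and the subtraction of a constant, $\tilde U(\mathbf x)=\|\mathbf x\|^2$ and $\boldsymbol\phi^*=\mathbf 0$. Let $\mathscr C=\{\mathbf x\in\mathscr B\mid f(\mathbf x)=\|\mathbf x\|^2\}$.

**Lemma IV.1** *Under Assumption A, $f\ge\tilde U$ on $\mathscr B$. For every $\mathbf y\in\mathbb R^n$, the function $f(\mathbf x)-2\mathbf y'\mathbf x$ attains its minimum over $\mathscr B$ at a point $\mathbf a\in\mathscr C$ that is nearest to $\mathbf y$ in $\mathscr C$.*

*Proof:* Take a minimizer $\mathbf a$ of largest norm. Suppose $(\mathbf a,f(\mathbf a))$ is a convex combination, with positive weights, of points of $\mathrm{epi}(f)$. Each of these points must be $(\mathbf x,f(\mathbf x))$ for a minimizer $\mathbf x$, and strict convexity of $\|\cdot\|^2$ forces $\mathbf x=\mathbf a$. So $(\mathbf a,f(\mathbf a))$ is extreme, and $\mathbf a\in\mathscr C$. The minimality of $\mathbf a$ now reads

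$$
f(\mathbf x)-\|\mathbf x\|^2+\|\mathbf x-\mathbf y\|^2\ge\|\mathbf a-\mathbf y\|^2,\qquad \mathbf x\in\mathscr B.
$$

Taking $\mathbf x=\mathbf y\in\mathscr B$ gives $f\ge\tilde U$. Taking $\mathbf x\in\mathscr C$ shows that $\mathbf a$ is nearest. ■

**Theorem IV.2** *Let Assumption A hold. Suppose that $\mathrm{int}(\mathscr B)$ is connected, is dense in $\mathscr B$, and contains $\boldsymbol\phi^*$. Then $f=\tilde U$ on $\mathscr B$. Consequently the counting hypothesis cannot hold, and (2) is vacuously true.*

*Proof:* The set $\mathscr C\cap\mathrm{int}(\mathscr B)$ is closed in $\mathrm{int}(\mathscr B)$. It contains $\boldsymbol\phi^*$, by Lemma IV.1 with $\mathbf y=\mathbf 0$. We show that it is open.

Let $\mathbf z$ belong to it and let $\mathbf y$ be close to $\mathbf z$. The point $\mathbf a$ of Lemma IV.1 satisfies $\|\mathbf a-\mathbf z\|\le2\|\mathbf y-\mathbf z\|$, so it is interior. It minimizes both $f(\mathbf x)-\|\mathbf x\|^2$ and $f(\mathbf x)-2\mathbf y'\mathbf x$ over $\mathscr B$. Hence $2\mathbf a=\nabla f(\mathbf a)=2\mathbf y$, and $\mathbf y=\mathbf a\in\mathscr C$.

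By connectedness $f=\tilde U$ on $\mathrm{int}(\mathscr B)$. By continuity the two functions and their gradients agree on $\mathscr B$. So $f$ has just one local minimum there, whereas $M\ge3$. ■

If $\mathscr B$ is also convex, the theorem remains true for local minima relative to $\mathscr B$, since $\tilde U$ has only one of those.

### B. A counterexample

On general compact regions the hypotheses of (2) can be met, and the conclusion can then fail.

**Theorem IV.3** *There are a smooth $f$ on $\mathbb R^4$ and a finite union of boxes $\mathscr B$ that satisfy Assumption A and the counting hypothesis, with $\boldsymbol\phi^*=\mathbf 0\in\mathrm{int}(\mathscr B)$, such that almost surely $\boldsymbol\phi^P=-3\mathbf e$ for all large $K$. This holds whether repeated minima are kept or discarded.*

*Proof:* Choose a smooth function $h$ with

$$
h(t)=\begin{cases}t^2,& t\le3,\\ 20+(t-4)^2,& 3.9\le t\le4.1,\\ 36+(t-6)^2,& t\ge5,\end{cases}
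$$

and with exactly one critical point, a maximum, in each of the two gaps. Set

$$
f(\mathbf x)=\sum_{i=1}^4h(x_i),\qquad J=[-4,3]\cup[3.9,4.1]\cup[5,6],\qquad \mathscr B=J^4.
$$

The local minima of $f$, unconstrained or relative to $\mathscr B$, are the 81 points of $\{0,4,6\}^4$. All are nondegenerate, and $\mathbf 0$ is the unique global minimum.

We verify the hypotheses with $\tilde U(\mathbf x)=\|\mathbf x\|^2$. The chord joining $(3,h(3))$ to $(6,h(6))$ is $9t-18$, and

$$
h(t)>9t-18>t^2,\qquad t\in J\cap(3,6).
$$

Elsewhere on $J$ we have $h(t)=t^2$. An extreme point of $\mathrm{conv}(\mathrm{epi}(f))$ lies on the graph of $f$. It cannot have a coordinate $x_i\in(3,6)$, since it would then lie strictly above the segment joining the graph points with $x_i=3$ and $x_i=6$. Hence it lies on the graph of $\tilde U$, and Assumption A holds.

The 16 local minima in $\{0,6\}^4$ give points on the graph of $\tilde U$. These are extreme in the epigraph of $\tilde U$, hence in its subset $\mathrm{conv}(\mathrm{epi}(f))$. Since $M=15$, the counting hypothesis holds.

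Now consider the convex quadratic

$$
W(\mathbf x)=\tfrac12\sum_{i=1}^4x_i(x_i+6).
$$

It equals $f$ at all 81 local minima, so it has zero cost in (1). Each minimum is returned with positive probability, so almost surely all are eventually sampled. From then on, every solution of (1) agrees with $W$ on $\{0,4,6\}^4$. A quadratic vanishing on this grid is zero, as one sees one variable at a time. So $W$ is the unique solution, and its minimizer is $-3\mathbf e$. ■

### C. Other readings of the statement

The failure does not depend on the disconnected region or on our conventions. Suppose that all local minima lie in a cube, and that a nonconstant affine function $V$ satisfies $V\le f$ at each of them. Suppose also that the vertices are local minima with $V=f$, and that the sample includes the vertices and an interior point.

By convexity, every feasible $U$ satisfies $U\le V$ on the cube. An optimal $U$ therefore equals $V$ at every sample. The convex function $U-V$ then attains its maximum over the cube at an interior point, so $U=V$. Since $V$ has no global minimizer, there is no prediction at all.

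This happens almost surely for large $K$ in each case below, where again $f(\mathbf x)=\sum_{i=1}^4h(x_i)$.

1) **Local minima relative to a box, with $\boldsymbol\phi^*$ on the boundary.** Take $\mathscr B=[0,1]^4$, $h(t)=t+8t(1-t)(2t-1)^2$, and $V=\mathbf e'\mathbf x$. Since $h(t)\ge t$ on $[0,1]$, with equality at the ends, the extreme points lie over the 16 vertices, where $f=\|\mathbf x\|^2$. The vertices are local minima because $h'(0)>0>h'(1)$. There is an interior one because $h(1/2)<\min\{h(1/4),h(3/4)\}$. Both hypotheses of (2) hold.

2) **The hull of the local minima only.** One might restrict $\mathrm{epi}(f)$ to its part above the local minima. In Theorem IV.3 replace 20 by 30, and take $\mathscr B=[-4,7]^4$, the cube $[0,6]^4$, and $V=6\mathbf e'\mathbf x$. The extreme points of the restricted hull lie over $\{0,6\}^4$, so the modified hypotheses hold.

3) **$K$ counts distinct minima.** This reading requires infinitely many minima. In Theorem IV.3 use $h(4+s)=30+s^2(1-2\sin\ln|s|)$ for $0<|s|\le0.1$, with $h(4)=30$, and fill the gaps as before. This $h$ is continuously differentiable. It has infinitely many local minima near 4, all nondegenerate and of value above 29, and 4 is not one of them. The hypotheses of (2) are verified as before. Take the cube and $V$ of case 2.

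## V. A sharp condition for recovery

We now drop the assumption on extreme points. Let $\mathscr S$ be the set of local minima that the solver returns with positive probability.

**Assumption B** *Almost surely $\boldsymbol\phi^1\in\mathscr S$. There is a quadratic $\tilde U$ with positive definite Hessian and minimizer $\boldsymbol\phi^*$ such that $\tilde U\le f$ on $\mathscr S$.*

Assumption A implies Assumption B, by Lemma IV.1 and because a function has at most countably many strict local minima. Let $\mathscr S_0=\{\mathbf x\in\mathscr S\mid f(\mathbf x)=\tilde U(\mathbf x)\}$.

**Theorem V.1** *Under Assumption B, with repetitions kept in (1), the following are equivalent:*

(a) *$\mathbf E[p(\boldsymbol\phi^1)]>0$ for every nonzero quadratic $p$ that is nonnegative on $\mathscr S_0$;*

(b) *almost surely, $\tilde U$ is the unique solution of (1) for all large $K$;*

(c) *the probability that $\tilde U$ is the unique solution of (1) tends to one.*

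*When they hold, $\lim_{K\to\infty}\mathbf P[\boldsymbol\phi^P=\boldsymbol\phi^*]=1$.*

*Proof:* (a)⇒(b). Almost surely, all samples lie in the countable set $\mathscr S$, every point of $\mathscr S$ is sampled, and the sample means of the $M$ monomials converge to their expectations. Fix such an outcome, so that $\tilde U$ is always feasible.

Suppose that for infinitely many $K$ some feasible $U_K\ne\tilde U$ costs no more than $\tilde U$. Scale $\tilde U-U_K$ by a positive factor to a quadratic $p_K$ whose coefficient vector has norm one. Then

$$
p_K\ge0\ \text{ on }\ \mathscr S_0\cap\{\boldsymbol\phi^1,\dots,\boldsymbol\phi^K\},\qquad \frac1K\sum_{j=1}^Kp_K(\boldsymbol\phi^j)\le0.
$$

A subsequential limit $p$ is nonzero, is nonnegative on $\mathscr S_0$, and has $\mathbf E[p(\boldsymbol\phi^1)]\le0$. This contradicts (a).

(b)⇒(c) is immediate, as is the last assertion.

(c)⇒(a). Suppose $p$ violates (a). For any finite sample from $\mathscr S$ and all small $\epsilon>0$, the quadratic $\tilde U-\epsilon p$ is feasible. Indeed, it is convex, $p\ge0$ at the active constraints, and the other constraints have slack. Its cost exceeds that of $\tilde U$ by $\epsilon\sum_jp(\boldsymbol\phi^j)$. The summands are independent, identically distributed, bounded, and have nonpositive mean. By the central limit theorem (or trivially, if they are constant), the probability that the sum is nonpositive has lower limit at least $1/2$. This contradicts (c). ■

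Two special cases show that (a) is not vacuous and can be checked.

First, suppose that all of $\mathscr S$ lies on $\tilde U$ and that no nonzero quadratic vanishes on $\mathscr S$. These are the two properties that the argument in [1] uses without proof. A quadratic that is nonnegative on $\mathscr S$ and has nonpositive mean vanishes on $\mathscr S$, so (a) holds. Here the solutions of (1) are exactly the convex interpolants of the sample, so repetitions may be discarded.

Second, suppose that $\mathscr S_0$ consists of exactly $M$ points that lie on no quadric. The quadratics that are nonnegative on $\mathscr S_0$ are the nonnegative combinations of its $M$ Lagrange polynomials. So (a) says that each of these polynomials has positive mean. For $n=1$ and $\mathscr S_0=\{-1,0,1\}$ this reads

$$
|\mathbf E[\phi^1]|<\mathbf E[(\phi^1)^2]<1,
$$

which allows any number of further local minima above $\tilde U$.

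In the example of Theorem IV.3, condition (a) is violated by $p(\mathbf x)=\sum_ix_i(x_i-6)$.

## VI. Conclusions

The convergence theorem of [1] is false for general compact regions, and true but vacuous for convex regions with an interior global minimum. Whether the first fit recovers a given strictly convex underestimator depends on the position of the contact points relative to the sampling distribution. Counting them is not enough. The theorem on diagonal underestimators stands, and follows from averaging along the diagonal of the cube. Our results do not concern the later iterations of SDU or the numerical findings of [1].
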